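# Lower Bounds on Off-Equilibrium Relaxation around the Temperature $T_*$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rizzo proposed that the marginal one-step replica-symmetry-breaking (1RSB) solution describes aging down to a temperature $T_*$. There the effective parameter exponent $\lambda_{eff}$ reaches one and relaxation should turn from power-law to logarithmic. I test this proposal on the dynamics itself.

For Langevin dynamics of mixed spherical models at $T>0$, with a random start and $N\to\infty$ taken first, let $\Delta(t)$ be the distance between the actual and predicted fluctuation-dissipation plots. I assume nothing about the form of the solution. If $\lambda_{eff}<1$, then $\Delta$ is not $O(t^{-\kappa})$ for any $\kappa>\min\{2ab/(a+b),\,b/(1-b)\}$, where $a,b$ are the off-equilibrium mode-coupling exponents. If $\lambda_{eff}=1$, it is not $o((\ln t)^{-6})$. If $\lambda_{eff}>1$, it does not tend to zero.

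For these models, and for heat-bath dynamics of the Ising $p$-spin, I also prove that the standard aging form, with one crossover between two power laws, is impossible when $b\le a/(1+2a)$. That form therefore fails on a whole interval above $T_*$. Convergence itself is not proved, and the rate bounds do not apply to the energy alone.

## I. Introduction

A mean-field glass quenched below its dynamical temperature $T_d$ ages. In the Cugliandolo-Kurchan (CK) theory [1] the correlation first relaxes to a plateau $q$, obeying the fluctuation-dissipation theorem (FDT). It then decays to zero with a fluctuation-dissipation ratio $m<1$. The pair $(q,m)$ is that of the marginal 1RSB solution. The approach to the plateau and the departure from it are expected to be power laws, whose exponents obey [2,3]

$$\Lambda(-a)=\lambda,\qquad \Lambda(b)=\lambda_{eff}\equiv\frac{\lambda}{m},\qquad \Lambda(x)\equiv\frac{\Gamma(1+x)^2}{\Gamma(1+2x)} .\tag{1}$$

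Here $\lambda$ is the parameter exponent. The function $\Lambda$ increases from $0$ to $1$ on $(-1/2,0]$ and decreases to $0$ on $[0,\infty)$.

Rizzo [4] found that $\lambda_{eff}$ reaches one at the temperature $T_*$ below which the 1RSB branch continues to a full RSB (FRSB) branch. He assumed that aging follows the marginal solution on $(T_*,T_d)$ and the end point of the FRSB branch below $T_*$. Since $b$ vanishes at $T_*$, he predicted logarithmic relaxation there, as at the $A_3$ singularity of mode-coupling theory [5]. He did not study the dynamical equations, and reported his simulations as inconclusive.

Later numerical work has questioned the CK picture in mixed spherical models [6,7,8]. Lang, Citro, Leuzzi and Ricci-Tersenghi [9] solved the asymptotic equations at $T=0$, assuming ultrametricity and local equilibration. They observed very slow convergence and left its analysis open. On the rigorous side, Sellke [10] identified the long-time energy of pure spherical models in the low-temperature limit. Huang and Sellke [11] excluded energies beyond the algorithmic threshold. These theorems give no relaxation exponent and do not detect $T_*$.

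I will prove the following.

- In spherical models the exponents (1) limit the rate at which the 1RSB state can be approached. The largest possible exponent vanishes at $T_*$.
- At $T_*$ the approach is at best logarithmic, and so is the approach to the FRSB end point below $T_*$. When $\lambda_{eff}>1$ the 1RSB state is not the limit.
- The condition $\lambda_{eff}\le1$ is not sufficient. In spherical and Ising models the usual matched scaling form would produce infinite entropy per spin once $b\le a/(1+2a)$.

The first two results come from a comparison principle for the response equation. It turns the formal expansions of [2,3] into inequalities for the exact two-time solution. The third result, and part of the first, use the entropy-production bound of Cugliandolo, Dean and Kurchan [12]. The closest precedent for the third is Horner's formal and numerical study of a driven particle [3], where a transition also occurs before $b$ vanishes.

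Section II states the results. Sections III and IV develop the two tools, and Section V proves the rate bounds. Section VI treats explicit models and Section VII concludes.

## II. Marginal Solutions and Off-Equilibrium Dynamics

### A. The spherical model

Let $H$ be a centered Gaussian Hamiltonian with covariance $N\xi(x\cdot y/N)$. Here $\xi$ is a polynomial of degree at least three with nonnegative coefficients and $\xi(0)=\xi'(0)=0$. Fix $T=1/\beta>0$ and put $f=\beta^2\xi$.

I use units in which FDT reads $R=\partial_sC$, and write $\Sigma(t,u)=f''(C(t,u))R(t,u)$. After a quench from a random configuration, the symmetric correlation $C$ and the response $R$ obey, for $t\ge s$,

$$\partial_tR(t,s)=-\mu(t)R(t,s)+\int_s^t\Sigma(t,u)R(u,s)\,du,\tag{2}$$

$$\partial_tC(t,s)=-\mu(t)C(t,s)+\int_0^t\Sigma(t,u)C(u,s)\,du+\int_0^sf'(C(t,u))R(s,u)\,du.\tag{3}$$

The boundary conditions are $R(s,s)=C(s,s)=1$, and

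$$\mu(t)=1+\int (cf'(c))'\,d\nu_t(c),\qquad \int\varphi\,d\nu_t\equiv\int_0^t\varphi(C(t,s))R(t,s)\,ds .\tag{4}$$

These equations were derived rigorously in [13,14]. They have a unique continuously differentiable solution, and it satisfies $R\ge0$ and $0\le C\le1$. The integrated response and the FDT violation are

$$\chi(t,s)=\int_s^tR(t,u)\,du,\qquad V(t,s)=1-C(t,s)-\chi(t,s).$$

The measure $\nu_t$ on $[0,1]$ encodes the fluctuation-dissipation plot. If $C(t,s)$ is monotone in $s$, then $c\mapsto\nu_t([c,1])$ is the usual plot of $\chi$ against $C$. It also gives the energy, $E(t)=-T\int f'\,d\nu_t$.

A replica solution predicts a limit $d\nu_*=X(c)\,dc$, with $X=1$ on $(q,1]$. Put $D(c)=\nu_*([c,1])$. The scenario of [4] involves two such solutions.

The *marginal 1RSB solution* has $X=m$ on $[0,q]$, with $0<q,m<1$ and

$$f''(q)=\frac1{(1-q)^2},\qquad f'(q)=\frac{q}{D(0)D(q)} .\tag{5}$$

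Its parameter exponent is $\lambda=f'''(q)(1-q)^3/2$.

The *FRSB end point* has $X=m>0$ on $[0,q_m]$, where $0<q_m<q<1$, and

$$f''=D^{-2}\ \text{ on }[q_m,q],\qquad f'(q_m)=\frac{q_m}{D(0)D(q_m)} .\tag{6}$$

In addition $X$ is continuous at $q_m$. This is Rizzo's condition that the first plateau has zero length.

For either solution, I measure the distance from the prediction by the error in the total response plus the area between the two plots:

$$\Delta(t)=\big|\nu_t([0,1])-D(0)\big|+\int_0^1\big|\nu_t([c,1])-D(c)\big|\,dc .$$

Integration by parts gives, for Lipschitz $\varphi$,

$$\Big|\int\varphi\,d(\nu_t-\nu_*)\Big|\le\max\{|\varphi(0)|,\mathrm{Lip}\,\varphi\}\,\Delta(t).\tag{7}$$

### B. Lower bounds on the relaxation

**Theorem 1.** *Let $(C,R)$ solve (2)–(4). Let $\nu_*$ be a marginal 1RSB solution in (a)–(c), and an FRSB end point in (d).*

*(a) If $\lambda<m$, define $a\in(0,1/2)$ and $b>0$ by (1). Then $\limsup_{t\to\infty}t^\kappa\Delta(t)=\infty$ for every*

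$$\kappa>\kappa_c\equiv\min\Big\{\frac{2ab}{a+b},\ \frac{b}{1-b}\Big\},$$

*where the second entry is omitted if $b\ge1$.*

*(b) If $\lambda=m$, then $\limsup_{t\to\infty}(\ln t)^6\Delta(t)>0$.*

*(c) If $\lambda>m$, then $\limsup_{t\to\infty}\Delta(t)>0$.*

*(d) For the end point, $\limsup_{t\to\infty}(\ln t)^\kappa\Delta(t)=\infty$ for every $\kappa>2$.*

No monotonicity, scaling form or loss of memory is assumed.

The exponent $2ab/(a+b)$ is the one that the scaling theory of Andreanov and Lefèvre [15] assigns to one-time quantities under simple aging. For the pure 3-spin model at $T=0.5$, in their units, it equals $0.62$, and they measure about $0.6$ for the energy. So (a) may well be optimal for pure models.

The second entry of $\kappa_c$ is the smaller one exactly when $b<a/(1+2a)$. In that range $\Delta$ cannot decay with the exponent $2ab/(a+b)$. As $\lambda_{eff}\uparrow1$ one has $\kappa_c\sim b\sim\sqrt{6(1-\lambda_{eff})}/\pi$.

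### C. Failure of the standard aging form above $T_*$

The next result also covers the Ising $p$-spin model of [4], with rate-one heat-bath updates and a uniform initial condition. There $R$ is the response to $\beta$ times a local magnetic field. The functions $C$ and $\chi$ denote any pointwise limits, along a sequence $N\to\infty$, of the disorder-averaged ones.

The standard picture [2,15] joins the two regimes $C-q\approx\tau^{-a}$ and $C-q\approx-(\tau/\mathcal T)^b$ at the lag $\tau_\beta=\mathcal T^{b/(a+b)}$. Precisely, I say that the system shows *one-crossover aging* with exponents $a,b>0$ if there is a nondecreasing $\mathcal T(s)\to\infty$ with the following two properties.

First, for every $y>0$, as $s\to\infty$,

$$\tau_\beta^a\,[C(s+y\tau_\beta,s)-q]\to g(y),\qquad \tau_\beta^a\,[1-q-\chi(s+y\tau_\beta,s)]\to \tilde g(y).\tag{8}$$

Here $g(y)/y^b$ has a negative limit and $\tilde g(y)/g(y)\to m<1$ as $y\to\infty$.

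Second, $\int^\infty ds/\mathcal T(s)=\infty$. This is weak ergodicity breaking: infinitely many structural relaxation times elapse.

**Theorem 2.** *Consider the spherical or the Ising dynamics at any $T>0$.*

*(i) Let $\mathcal T>0$ be nondecreasing and let $\epsilon>0$. Suppose that for every large $s$ there is a lag $\tau(s)\ge1$ with*

$$|V(s+\tau(s),s)|\ge\epsilon\,\tau(s)/\sqrt{\mathcal T(s)} .$$

*Then $\int^\infty ds/\mathcal T(s)<\infty$.*

*(ii) One-crossover aging requires $b>a/(1+2a)$.*

As $T\downarrow T_*$, the exponent $b$ in (1) tends to zero while $a$ stays positive, because $\lambda(T_*)=m<1$. So (ii) excludes one-crossover aging with these exponents on an interval above $T_*$.

Part (i) also excludes the simplest logarithmic scenario at $T_*$. In that scenario a violation of size $(\ln\mathcal T)^{-j}$, for some $j$, is already present at the lag $\mathcal T^{1/4}$.

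## III. A Comparison Principle for the Response

Theorem 1 is trivial unless $\Delta(t)\to0$, so I assume this here and in Section V. The letter $K$ denotes constants that do not depend on the times. Put $x_0=1-q$.

### A. The equation near the plateau

Integrating (2) over the earlier time gives

$$\partial_t\chi(t,s)=1-\mu(t)\chi(t,s)+\int_s^t\Sigma(t,u)\chi(u,s)\,du .\tag{9}$$

The total mass $\chi(t,0)$ is bounded, so $\partial_t\chi\le K$. Hence there is $\tau_1>0$ such that

$$\chi(t,s)\le x_0/2\quad\text{whenever } t-s\le\tau_1 .\tag{10}$$

Let $c(x)$ be the inverse of $D$, and define

$$M(x)=\int_0^xf''(c(y))\,dy,\qquad \mu_*=1+\int(cf')'\,d\nu_* .$$

The function $M$ is increasing and concave on $[0,D(0)]$. I claim that

$$\mu_*=1/x_0+M(x_0).\tag{11}$$

Since $M(x_0)=f'(1)-f'(q)$, this is equivalent to $Y(q)=0$, where

$$Y(c)=\int_0^c(yf'(y))'X(y)\,dy-\frac{c}{D(c)}+f'(c)D(c).$$

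On the interval where $X=m$ one has $Y=f'(c)D(0)-c/D(c)$. This vanishes at the upper end of the interval by (5) or (6). For the end point we also have $Y'=(cX+D)(f''-D^{-2})=0$ on $(q_m,q)$. This proves (11).

Consequently

$$G(x)\equiv1-\mu_*x+xM(x)=x\int_{x_0}^x\big[f''(c(y))-y^{-2}\big]\,dy .$$

Fix a small $z_0<\min\{x_0/4,\,D(0)-x_0\}$. For $|z|\le z_0$ put $Q(z)=G(x_0+z)/M'(x_0+z)$. Using $c'=-1/X$ and $f''(q)=x_0^{-2}$, we find for the 1RSB solution

$$Q(z)=\begin{cases}(1-\lambda)z^2+O(|z|^3),&z\le0,\\[2pt] (1-\lambda/m)z^2+O(z^3),&z\ge0.\end{cases}\tag{12}$$

For the end point, $Q=0$ on $[0,z_0]$.

### B. Barriers

For a continuous nondecreasing function $\psi$ define

$$\mathcal A[\psi](\tau)=\int_0^\tau[\psi(\tau)-\psi(\tau-v)]\,d\psi(v).$$

**Lemma 1.** *Let $s<t$, let $h$ be continuous and strictly increasing, and put $\tau=h(t)-h(s)$. Let $\psi\ge0$ be continuous and nondecreasing, with $z=\psi(\tau)-x_0\in[-z_0,z_0]$. Suppose that $\chi(t,s)=\psi(\tau)$ and that, for all $u\in[s,t]$,*

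$$\chi(u,s)\le\psi(h(u)-h(s)),\qquad\chi(t,u)\le\psi(h(t)-h(u)).$$

*Then*

$$\mathcal A[\psi](\tau)\le Q(z)+K\Delta(t).\tag{13}$$

*Proof.* Put $M_t(u)=\int_u^t\Sigma(t,v)\,dv$. Let $x=\chi(t,u)$ and $k=f''(c(x))$. From $f''\le k+(f''-k)_+$, $R\ge0$ and (7),

$$M_t(u)\le kx+\int(f''-k)_+\,d\nu_*+K\Delta(t)=M(x)+K\Delta(t).$$

The last equality holds because $f''$ is increasing. No monotonicity of $C$ is used. By (4) and (7) we also have $\mu(t)\ge\mu_*-K\Delta(t)$.

Define $u(v)$ by $h(u(v))-h(s)=v$. The first hypothesis and Fubini's theorem give

$$\int_s^t\Sigma(t,u)\chi(u,s)\,du\le\psi(0)M_t(s)+\int_0^\tau M_t(u(v))\,d\psi(v).$$

The second hypothesis gives $M_t(u(v))\le M(\psi(\tau-v))+K\Delta(t)$.

Moreover $\partial_t\chi(t,s)\ge0$, because $\chi(u,s)\le\psi(\tau)=\chi(t,s)$ for $u\le t$. Inserting all this in (9),

$$0\le G(\psi(\tau))-\int_0^\tau\big[M(\psi(\tau))-M(\psi(\tau-v))\big]\,d\psi(v)+K\Delta(t).$$

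By concavity, the integral is at least $M'(\psi(\tau))\,\mathcal A[\psi](\tau)$. Divide by $M'(\psi(\tau))$, which is bounded away from zero. ∎

The *clock* $h$ is arbitrary, which reflects the reparametrization invariance of aging.

I will use the lemma as follows. A *barrier* is a continuous function $\Psi(t,s)=\psi_s(h(t)-h(s))$ with values in $[x_0-z_0,x_0+z_0]$. Each $\psi_s$ is nondecreasing, and $\psi_s$ is nonincreasing in $s$.

Suppose that $\chi<\Psi$ fails somewhere in the region $s_0\le s\le t$. By continuity there is a smallest $t$ at which $\chi(t,s)=\Psi(t,s)$ for some $s$. I call this pair a *first contact*. At a first contact Lemma 1 applies with $\psi=\psi_s$, and $t-s>\tau_1$ by (10).

### C. The response cannot stay on the plateau

**Lemma 2.** *For every $s_0$ one has $\limsup_{t\to\infty}\chi(t,s_0)>x_0+z_0$.*

*Proof.* Suppose not. Since $\chi(t,0)\to D(0)>x_0+z_0$, the integral $\int_0^{s_0}R(t,u)\,du$ is bounded away from zero for large $t$.

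For $t\ge u$, the function $R(t,0)$ is a supersolution of the linear equation (2) solved by $R(t,u)$. The kernel $\Sigma$ is nonnegative, so

$$R(t,0)\ge R(t,u)R(u,0)\ge R(t,u)\,e^{-\int_0^u\mu}.$$

Integrate over $u\le s_0$. Together with continuity and $R(t,0)\ge e^{-\int_0^t\mu}$, this gives $\rho\equiv\inf_tR(t,0)>0$. Also $C(t,0)=R(t,0)$, because the two functions solve the same linear equation with the same initial value.

Now put $Z(t,s)=C(t,s)-C(t,0)C(s,0)$. Then $Z(s,s)\ge0$, and (3) gives

$$\partial_tZ(t,s)\ge-\mu(t)Z(t,s)+\int_0^t\Sigma(t,u)Z(u,s)\,du .$$

Let $n(t)$ be the maximum of the negative part of $Z$ on $[0,t]^2$. The last inequality implies $n(t)\le K\int_0^tn$, so $n=0$ by Gronwall's lemma.

Thus $C\ge\rho^2$ everywhere, and $\nu_t$ gives no mass to $[0,\rho^2)$. This contradicts $\Delta\to0$, since $X=m>0$ near zero. ∎

To prove each part of Theorem 1, it is therefore enough to assume the opposite and find a barrier without a first contact.

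## IV. The Entropy Cost of FDT Violations

The following inequality is due to Cugliandolo, Dean and Kurchan [12]. I include a derivation in the form needed here.

**Lemma 3.** *For the spherical and for the Ising dynamics there is a finite measure $\sigma$ on $[0,\infty)$ such that*

$$V(t,s)^2\le(t-s)\,\sigma([s,t]).\tag{14}$$

*Proof.* Let $p_u$ be the law at time $u$, let $\pi$ be the Gibbs measure, and let $S(u)=\mathrm{KL}(p_u\|\pi)/N$. This function is nonnegative and nonincreasing.

It suffices to prove at finite $N$ a bound with $K\,\mathbb E[S(s)-S(t)]$ in place of $\sigma([s,t])$, together with $\mathbb ES(0)\le K$. Helly's selection theorem then yields $\sigma$ in the limit.

*Ising spins.* Fix the disorder and the time $t$, and let $\phi_i$ be the expectation of $s_i(t)$ given the configuration at time $u$. Consider an edge of the hypercube in direction $i$. Let $p_\pm$ and $\phi_\pm$ be the values of $p_u$ and $\phi_i$ at its ends $s_i=\pm1$. Let $\gamma_\pm$ be the rates of leaving these ends, so that $\gamma_++\gamma_-=1$.

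The contributions of this edge to $N\partial_uC(t,u)$ and to $NR(t,u)$ are, respectively,

$$2p_-\gamma_-\phi_+-2p_+\gamma_+\phi_-,\qquad 2\gamma_+\gamma_-(p_++p_-)(\phi_+-\phi_-).$$

Their difference is $2J(\gamma_-\phi_++\gamma_+\phi_-)$, where $J=p_-\gamma_--p_+\gamma_+$. Hence $|\partial_uC-R|\le\frac2N\sum|J|$, the sum running over all edges.

By detailed balance and the inequality $(x-y)\ln(x/y)\ge2(x-y)^2/(x+y)$,

$$-N\dot S=\sum J\ln\frac{p_-\gamma_-}{p_+\gamma_+}\ge\sum\frac{2J^2}{p_-\gamma_-+p_+\gamma_+}\ge\frac2N\Big(\sum|J|\Big)^2 .$$

The last step uses Cauchy-Schwarz and the fact that the denominators sum to at most $N$.

Therefore $|\partial_uC-R|^2\le-2\dot S$. Integrate over $u\in[s,t]$, average over the disorder and apply Cauchy-Schwarz. The annealed bound on the partition function gives $\mathbb ES(0)\le\beta^2/4$ in the normalization of [4].

*Spherical spins.* Consider $dx=-\nabla U\,dt+\sqrt2\,dB$, started from a standard Gaussian vector, with

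$$U=\beta H+Nv_L(|x|^2/N),\qquad v_L(r)=L(r-1)^2+r^{2k}/4k,\qquad 2k>\deg\xi .$$

By [13], the quantities $x(t)\cdot x(s)/N$ and $x(t)\cdot(B(t)-B(s))/(\sqrt2N)$ converge in mean as $N\to\infty$. By [14], their limits converge locally uniformly, as $L\to\infty$, to $C(t,s)$ and $\chi(t,s)$.

Let $\phi_u$ be the expectation of $x(t)$ given $x(u)$. Gaussian integration by parts, followed by integration by parts against $p_u$, gives

$$\frac{\langle x(t)\cdot(B(t)-B(s))\rangle}{\sqrt2}=\int_s^t\langle\mathrm{div}\,\phi_u\rangle\,du=-\int_s^t\langle\phi_u\cdot\nabla\ln p_u\rangle\,du .$$

The equation of motion then shows that

$$\langle x(t)\cdot(x(t)-x(s))\rangle-\frac{\langle x(t)\cdot(B(t)-B(s))\rangle}{\sqrt2}=-\int_s^t\Big\langle x(t)\cdot\nabla\ln\frac{p_u}{\pi}(x(u))\Big\rangle\,du .$$

Since $-N\dot S=\langle|\nabla\ln(p_u/\pi)|^2\rangle$, Cauchy-Schwarz gives the required bound with the constant $\mathbb E|x(t)|^2/N$, which tends to one.

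Finally, the initial mean of $U$ is at most $KN+2L$, and $\mathbb E\int e^{-U}\le e^{KN}$ uniformly in $L$. Hence $\limsup_N\mathbb ES(0)\le K$ uniformly in $L$. ∎

**Proof of Theorem 2.** For (i), start from a large $s_1$ and put $s_{n+1}=s_n+\tau(s_n)$, so that $s_n\to\infty$. By (14) and the monotonicity of $\mathcal T$,

$$\sigma([s_n,s_{n+1}])\ge\epsilon^2\frac{\tau(s_n)}{\mathcal T(s_n)}\ge\epsilon^2\int_{s_n}^{s_{n+1}}\frac{ds}{\mathcal T(s)} .$$

The left side is summable in $n$, which proves (i).

For (ii), choose $y$ so large that $\tilde g(y)>g(y)$. By (8),

$$V(s+y\tau_\beta,s)=(\tilde g(y)-g(y)+o(1))\,\tau_\beta^{-a}.$$

On the other hand $\tau_\beta/\sqrt{\mathcal T}=\tau_\beta^{(b-a)/2b}$. If $b\le a/(1+2a)$, this is at most $\tau_\beta^{-a}$. Then (i) applies with $\tau=y\tau_\beta$ and contradicts $\int^\infty ds/\mathcal T=\infty$. ∎

## V. The Decay from the Plateau

This section proves Theorem 1. In each case $s_0$ is taken large.

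### A. At and below $T_*$

*Part (c).* If $\lambda>m$, then by (12) there is $z_1\in(0,z_0]$ with $Q(z_1)<0$. Use the constant barrier $x_0+z_1$, with any clock. At a first contact (13) reads $0\le Q(z_1)+K\Delta(t)$, which is false for large $t$. So there is no contact, and this contradicts Lemma 2.

*Parts (b) and (d).* Suppose that

$$Q(z)\le Kz^{2+2/j}\quad\text{on }[0,z_0].$$

This holds with $j=2$ when $\lambda=m$, and with every $j>0$ for the end point. I show that, for small enough $\delta$, the bound $\Delta(t)\le\delta(\ln t)^{-2-2j}$ cannot hold for all large $t$. Both parts follow.

Take the clock $h(u)=-1/u$ and the function

$$\psi(\tau)=x_0+A\,\ell^{-j},\qquad \ell=\ln(1/\tau),\qquad\psi(0)=x_0 .$$

Since $\tau\le1/s_0$, the number $\ell$ is large and this defines a barrier. Keeping only $v\ge\tau/2$ in the definition of $\mathcal A$,

$$\mathcal A[\psi](\tau)\ge[\psi(\tau)-\psi(\tau/2)]^2\ge\tfrac14A^2j^2\ell^{-2-2j}.$$

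Choose $A$ so small that $Q(A\ell^{-j})\le\frac18A^2j^2\ell^{-2-2j}$. At a first contact, (13) gives

$$\tfrac18A^2j^2\ell^{-2-2j}\le K\delta(\ln t)^{-2-2j}.$$

But $\tau=(t-s)/(ts)\ge\tau_1/t^2$, so $\ell\le3\ln t$. The inequality is therefore false for small $\delta$. Again there is no contact, contrary to Lemma 2.

### B. Two ways to stay near the plateau

From now on $\nu_*$ is a 1RSB solution with $\lambda<m$. The exponents (1) enter through the Beta integral

$$x\int_0^1\big[1-(1-v)^x\big]v^{x-1}\,dv=1-\Lambda(x),\qquad x>-\tfrac12,\ x\neq0 .\tag{15}$$

It is elementary for $x>0$ and extends by analytic continuation.

**Lemma 4.** *Let $a<a'<1/2$. There is $\epsilon_0>0$ such that, if $\Delta\le\eta^2$ on $[s,t]$ and $t-s\le\epsilon_0\eta^{-1/a'}$, then $\chi(t,s)<x_0$.*

*Proof.* Work with pairs of times in $[s,t]$. Use the clock $h(u)=u$ and the barrier

$$\psi(\tau)=x_0-z_1(1+\tau/\tau_0)^{-a'} .$$

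Write $z=\psi(\tau)-x_0$ and $3\epsilon=\lambda-\Lambda(-a')>0$.

The ratio $\mathcal A[\psi](\tau)/z^2$ depends only on $\tau/\tau_0$. Rescale $v$ by $\tau$ and apply Fatou's lemma and (15). The lower limit of the ratio as $\tau/\tau_0\to\infty$ is then at least $1-\Lambda(-a')=1-\lambda+3\epsilon$.

Choose $\tau_0$ so small that $\mathcal A[\psi](\tau)\ge(1-\lambda+2\epsilon)z^2$ for all $\tau\ge\tau_1$. By (12), choose $z_1\le z_0$ so small that $Q(z)\le(1-\lambda+\epsilon)z^2$ on $[-z_1,0]$.

At a first contact $\tau>\tau_1$, and (13) gives $\epsilon z^2\le K\eta^2$. Since $|z|\ge\tau^{-a'}/K$ for $\tau\ge\tau_1$, this forces $\tau\ge\eta^{-1/a'}/K$. For small $\epsilon_0$ no contact is possible. ∎

**Lemma 5.** *Put $K_0=8/(1-m)$ and let $0<K_0\eta\le q$. If $\Delta(t)\le\eta^2$ and $(t-s)\sigma([s,t])\le\eta^2$, then $\chi(t,s)<x_0+K_0\eta$.*

*Proof.* Put $w=K_0\eta$ and suppose that $\chi(t,s)\ge x_0+w$. By Lemma 3, $|C(t,u)-1+\chi(t,u)|\le\eta$ for all $u\in[s,t]$.

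Let $\varphi(c)$ be the distance from $c$ to the complement of $(q-w,q)$. In (4), keep only the times at which $x=\chi(t,u)$ lies in $[x_0,x_0+w]$, and use $x$ as the variable of integration. This gives

$$\int\varphi\,d\nu_t\ge\int_{x_0}^{x_0+w}[\varphi(1-x)-\eta]\,dx=\frac{w^2}4-\eta w .$$

On the other hand $\int\varphi\,d\nu_*=mw^2/4$. By (7), $(1-m)w^2/4\le\eta w+\eta^2$. The left side equals $2\eta w$ and $w>\eta$, which is a contradiction. ∎

### C. Above $T_*$

Suppose that part (a) fails. After lowering $\kappa$ slightly, we have $\kappa>\kappa_c$ and $\Delta(t)\le t^{-\kappa}$ for all large $t$. Put $\eta(s)=s^{-\kappa/2}$.

By the definition of $\kappa_c$, we can choose $a'\in(a,1/2)$, $b'>b$ and $0<\varepsilon<\kappa/(2b')$ so that at least one of the following holds:

$$\text{(I)}\quad\frac\kappa2\Big(\frac1{a'}+\frac1{b'}\Big)>1+\varepsilon,\qquad\qquad\text{(II)}\quad\kappa\Big(\frac1{b'}-1\Big)>1+2\varepsilon .$$

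I use a clock that counts both logarithmic time and entropy production:

$$h'(u)=u^{-\varepsilon}\Big(\frac1u+\sigma([u-1,u+1])\Big).$$

Since $\sigma$ is finite, $h(\infty)<\infty$. Therefore

$$\Psi(t,s)=x_0+K_0\eta(s)+[h(t)-h(s)]^{b'}$$

is a barrier on $s_0\le s\le t$, and $\sup(\Psi-x_0)\to0$ as $s_0\to\infty$.

Suppose there is a first contact $(t,s)$, and put $w=[h(t)-h(s)]^{b'}$. By (15), the left side of (13) equals $(1-\Lambda(b'))w^2$. Put $2\epsilon=\lambda/m-\Lambda(b')>0$. For large $s_0$, (12) and (13) give

$$(1-\lambda/m+2\epsilon)\,w^2\le(1-\lambda/m+\epsilon)\,(w+K_0\eta(s))^2+K\eta(s)^2 .$$

Hence $w\le K\eta(s)$, that is,

$$h(t)-h(s)\le Ks^{-\kappa/(2b')}.$$

Since $h(2s)-h(s)\ge s^{-\varepsilon}/K$ and $\varepsilon<\kappa/(2b')$, it follows that $t\le2s$. The two terms of $h'$ then give

$$t-s\le Ks^{1+\varepsilon-\kappa/(2b')},\qquad\sigma([s,t])\le Ks^{\varepsilon-\kappa/(2b')}\quad\text{if }t-s\ge1 .\tag{16}$$

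For the second bound I used $\int_s^t\sigma([u-1,u+1])\,du\ge\sigma([s,t])$, which holds when $t-s\ge1$.

If (I) holds, or if $t-s<1$, then $t-s=o(\eta(s)^{-1/a'})$. Lemma 4 gives $\chi(t,s)<x_0$.

Otherwise (II) holds and $t-s\ge1$. Then (16) gives

$$(t-s)\,\sigma([s,t])\le Ks^{1+2\varepsilon-\kappa/b'}\le\eta(s)^2,$$

and Lemma 5 gives $\chi(t,s)<x_0+K_0\eta(s)$.

In both cases $\chi(t,s)<\Psi(t,s)$, so $(t,s)$ was not a contact. Thus $\chi(t,s_0)<x_0+z_0$ for all $t$, contrary to Lemma 2. This completes the proof of Theorem 1. ∎

*Remark.* Only the last sentence of the proof of Lemma 2 uses the positivity of $X$ near zero. Replace $\nu_*$ by any finite measure on $[0,1]$ that agrees with it on $[q',1]$ for some $q'<q$ and has the same $\mu_*$. The argument then shows that convergence to this measure, faster than Theorem 1 allows, forces $\inf_tC(t,0)>0$. In other words, fast relaxation leaves a remanent magnetization.

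## VI. Explicit Models

All four cases of Theorem 1 occur in the spherical model

$$\xi(c)=\frac{c^3}3+\frac{c^{11}}{66}.$$

With $r=q^8/6$, the equations (5) give

$$T^2=2q(1+5r)(1-q)^2,\qquad m=\frac{(1+9r)(1-q)}{(1+r)\,q},$$

$$\lambda_{eff}-1=\frac{(15r-1)(1-3r)}{2(1+5r)(1+9r)} .$$

The marginal branch starts at $T_d\approx0.50$, where $m=1$, and $q$ increases to one as $T$ decreases to zero. Since $r<1/6$, the sign of $\lambda_{eff}-1$ changes exactly once, at $q_*^8=2/5$. This gives $T_*\approx0.167$ and $m_*\approx0.182$.

For $T<T_*$ the equations (6) are solved by $q_m=q_*$ and $X=f'''/(2f''^{3/2})$ on $[q_*,q]$, with $m=X(q_*)$. This $X$ is increasing, because $825r^2-150r+1<0$ on $[1/15,1/6]$. So the FRSB end point exists at every $T<T_*$.

Evaluating (1) numerically, one finds $b\le a/(1+2a)$ for $T_*<T\lesssim0.21$. In this window the 1RSB solution is marginal and has $\lambda_{eff}<1$, so it passes both tests of [4]. Nevertheless Theorem 2 excludes one-crossover aging with the exponents (1). Theorem 1 also excludes the rate $t^{-2ab/(a+b)}$ in the interior of the window.

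For the Ising 3-spin model, Rizzo computed numerically $T_*\approx0.501$ and $\lambda(T_*)=m_*\approx0.618$, which gives $a\approx0.36$. With these values, Theorem 2 excludes one-crossover aging with his exponents once $b\lesssim0.21$, that is, once $\lambda_{eff}\gtrsim0.95$.

## VII. Conclusions

In spherical models the slowing down predicted in [4] is unavoidable. If the dynamics converges to the marginal 1RSB state, the exponent of the convergence is at most $\kappa_c$, which vanishes at $T_*$. At and below $T_*$ the approach to the predicted state is at best logarithmic.

The scaling form behind that prediction breaks down earlier, in both spherical and Ising models. When $b\le a/(1+2a)$, a finite free energy cannot pay for infinitely many structural relaxations of that form. Either the crossover at the plateau is more complicated than (8), or the exponents differ from (1), or the CK state is not the limit. The theorems do not decide between these possibilities.

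I have not proved matching upper bounds, a rate bound for the energy alone, or an Ising version of Theorem 1. I also do not expect the threshold $a/(1+2a)$ to be optimal. Horner's expansion [3] contains a correction to the fluctuation-dissipation ratio with exponent $1-3b$, and his creep-to-pinning boundary corresponds to $b=1/3$. This suggests that aging with one effective temperature already ends at $\lambda_{eff}=\Lambda(1/3)\approx0.883$. Proving this for a quench remains open.

## References

[1] L. F. Cugliandolo and J. Kurchan, Phys. Rev. Lett. **71**, 173 (1993).

[2] L. F. Cugliandolo and P. Le Doussal, Phys. Rev. E **53**, 1525 (1996).

[3] H. Horner, Z. Phys. B **100**, 243 (1996); arXiv:cond-mat/9508049.

[4] T. Rizzo, *Replica Symmetry Breaking Transitions and Off-Equilibrium Dynamics*, arXiv:1305.2070 (2013).

[5] W. Götze and L. Sjögren, J. Phys.: Condens. Matter **1**, 4203 (1989).

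[6] G. Folena, S. Franz and F. Ricci-Tersenghi, Phys. Rev. X **10**, 031045 (2020).

[7] G. Folena and F. Zamponi, SciPost Phys. **15**, 109 (2023).

[8] V. Citro and F. Ricci-Tersenghi, Phys. Rev. Lett. **135**, 247102 (2025).

[9] J. Lang, V. Citro, L. Leuzzi and F. Ricci-Tersenghi, arXiv:2608.20623 (2026).

[10] M. Sellke, Commun. Pure Appl. Math. **77**, 4065 (2024).

[11] B. Huang and M. Sellke, Commun. Pure Appl. Math. **78**, 60 (2025).

[12] L. F. Cugliandolo, D. S. Dean and J. Kurchan, Phys. Rev. Lett. **79**, 2168 (1997).

[13] G. Ben Arous, A. Dembo and A. Guionnet, Probab. Theory Relat. Fields **136**, 619 (2006).

[14] A. Dembo, A. Guionnet and C. Mazza, J. Stat. Phys. **126**, 781 (2007).

[15] A. Andreanov and A. Lefèvre, Europhys. Lett. **76**, 919 (2006).
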